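# The Optimal Cost of Context-Dependent Delays in Generalized Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized linear contextual bandits with iid contexts, $K$ actions, dimension $d$ and delayed rewards. For independent delays with mean $\mu$ and exponential tails, Blanchet, Xu and Zhou proved regret $\tilde O(d\sqrt T+\sqrt{\mu dT})$, and the delay term was later reduced to $\tilde O(d^{3/2}\mu)$. We allow the delays to be chosen by an adversary who watches the contexts and actions. If at most $G$ rewards are outstanding at any time, our algorithm pays an additive delay term of order
$$G\log r\cdot\log\Big(1+\frac{T}{G\log r}\Big),\qquad r=\min\{K,d\}\ge2,$$
without knowing $G$. For $d\ge(\log_2T)^2$, a lower bound matches this term up to a universal constant. When the delays are independent of the contexts and actions, the term drops to $O(G)$. For logistic rewards the leading term is free of the curvature constant, and no eigenvalue condition on the contexts is needed.

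## 1 Introduction

A recommendation engine serves many users before it learns whether the first one made a purchase. A clinical trial enrolls patients while earlier outcomes are pending. Generalized linear contextual bandits are a standard model for such personalized decisions, so it matters how much regret the missing feedback adds.

Existing guarantees for this model treat the delay as unrelated to the user and to the action. Applications rarely behave that way: in the advertising model of Chapelle [6], the delay distribution is a function of the features. The rewards that have arrived then form a skewed sample, which may omit the very directions the learner needs. The learner cannot simply repeat a missing experiment, because its context may never recur.

### 1.1 Related Work

For stochastic multi-armed bandits, Joulani et al. [11] showed that delay has an additive cost. Lancewicki et al. [15] removed the number of arms from that cost.

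For linear bandits with a fixed action set, Yang et al. [20] obtained $\tilde O(d\sqrt T+\mu)$ by a reduction to batched algorithms. Schlisselberg, Zhang and Mansour [19] obtained $O(\sqrt{dT\log(KT)}+G\log G)$ for adversarial arm-dependent delays, which is the closest result to ours. Their algorithm replays the missing samples and so relies on the action set being fixed. They also show that reward-dependent delays cost an extra factor of about $\sqrt d$.

For generalized linear contextual bandits, Theorem 1 of Blanchet, Xu and Zhou [4] has a delay term of order $\sqrt{\mu dT}$. Howson et al. [10] improved it to $\tilde O(d^{3/2}\mu/\kappa)$ for iid delays, where $\kappa$ is the least slope of the link function. Both bounds have a factor $1/\kappa$ in the leading term. The result of [10] also covers adversarial contexts, where waiting for feedback has a dimension-dependent cost [9].

Without delays, $\kappa$-free leading terms are known [1, 3, 8], including for algorithms that update rarely [18, 21]. Combining a batched algorithm with [20] is a natural route to an additive delay term for iid delays. That route needs the arrived rewards to be a representative sample, which fails in our setting.

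### 1.2 Our Contributions

First, Theorem 1 replaces the delay terms of [4] and [10] by the one in the abstract. It holds for every delay mechanism that does not look at the rewards. It covers the independent, Markov and stationary models of [4] with only a finite mean. In the notation of [4], it also lowers the coefficient of $d\sqrt T$ from $\hat\sigma L_g/\kappa$ to at most $\hat\sigma\sqrt{L_g/\kappa}$. Theorem 2 replaces $d\sqrt T$ by $\sqrt{dT}$, up to logarithms that include $\log K$.

Second, the delay term is optimal. Theorem 3 shows that both of its logarithms are necessary. Under the delay model of [4] both can be removed (Proposition 5), and the remaining term $O(\mu)$ is again optimal.

These bounds are for new elimination algorithms, not for the two algorithms of [4]. Like [10], we need a known bound on the norm of the parameter.

## 2 Problem Setup

Write $\|x\|_A=\sqrt{x^\top Ax}$ and $[n]=\{1,\dots,n\}$. The length of an interval $J$ is $|J|$. The letters $C$ and $c$ denote positive universal constants that may change from line to line. Put
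$$\Lambda(y)=y\log(1+T/y),\qquad \Lambda(0)=0 .$$
This function is increasing and concave.

### 2.1 Generalized Linear Contextual Bandits

**Decision procedure.** In round $t\in[T]$ the learner sees a context $x_t=(x_{t,a})_{a\in[K]}$ of $K\ge2$ vectors in $\mathbb R^d$. It is drawn from an unknown distribution $\gamma$, independently of the past. The learner picks $a_t$, and we set $X_t=x_{t,a_t}$.

**Rewards.** Given $(x_t,a_t)$, the reward $Y_t=g(X_t^\top\theta^*)+\epsilon_t$ is drawn from a fixed conditional law, independently of the past. The function $g$ is known.

**Assumption 1 (GLCB).** There are known constants $S\ge1$, $\sigma\ge1$ and $\kappa>0$ such that:

- $\|x_{t,a}\|\le1$, $\|\theta^*\|\le S$ and $g(x_{t,a}^\top\theta^*)\in[0,1]$;
- $0<\dot g\le1$, the function $\log\dot g$ is 1-Lipschitz, and $\dot g\ge\kappa$ on $[-S,S]$;
- $\mathbb E[e^{\eta\epsilon_t}\mid x_t,a_t]\le\exp\big(\eta^2\sigma^2\dot g(X_t^\top\theta^*)\big)$ for $|\eta|\le1$.

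Define
$$\mathcal J=\{z\in[-S,S]:g(z)\in[0,1]\},\qquad \kappa_0=\frac{\kappa}{1+|\mathcal J|},\qquad v(x)=\dot g\big(\max_ax_a^\top\theta^*\big),\qquad \bar v=\mathbb E_\gamma v(x).$$
Note that $|\mathcal J|\le\min\{2S,1/\kappa\}$.

**Remark 1.** Logistic rewards satisfy Assumption 1 with $\sigma=1$. The model of [4] has $\kappa\le\dot g\le L_g$ and $|\ddot g|\le M_g$ on the relevant interval $[-S,S]$, and $\hat\sigma$-sub-Gaussian noise. To put it in our form, extend $g$ linearly outside that interval and replace $(g,\theta^*)$ by $(g(\cdot/s),s\theta^*)$, where $s=\max\{1,L_g,M_g/\kappa,\kappa/\hat\sigma^2\}$. Assumption 1 then holds with constants $sS$, $\kappa/s$ and $\sigma^2=s\hat\sigma^2/\kappa$. In particular, $\sigma^2\bar v\le\hat\sigma^2L_g/\kappa$.

### 2.2 The Delay Model

**Assumption 2 (Delay).** At the end of round $t$, a scheduler releases any subset of the unreleased rewards, with their time stamps. Its choice may depend on $\theta^*$, $\gamma$, $(x_s,a_s)_{s\le t}$ and its own randomness. It does not see the rewards.

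Reward $Y_s$ is released at the end of round $s+D_s$, where $D_s=\infty$ is allowed. As in [4], let
$$G_t=\sum_{s<t}\mathbb I\{s+D_s\ge t\},\qquad G_T^*=\max_{t\le T}G_t .$$
We call the delays *exogenous* if the sequence $(D_t)$ is drawn in advance, independently of everything else.

**Performance criterion.** The regret is $R_T=\sum_{t\le T}\big[\max_ag(x_{t,a}^\top\theta^*)-g(X_t^\top\theta^*)\big]$.

## 3 Delayed Elimination (DE) for GLCB

Let $r=\min\{K,d\}$. Fix $\delta\in(0,1)$ and a tuning parameter $\rho\in[1,r]$, and set
$$L=\log\frac{3ST}{\delta},\quad \beta=5\sigma\sqrt{dL},\quad \lambda=\frac{\sigma^2dL}{S^2},\quad p=2+\log r,\quad P=\Big\lceil2p\Big(2+\log\frac r\rho\Big)\Big\rceil .$$
Time is divided into epochs. Epoch $b$ has $m_b=\lceil u_b\rceil$ rounds, where $u_b=e^{(b-1)/P}$. Let $B$ be the epoch that contains round $T$, so that $B\le\min\{T,\,2+P\log T\}$.

### 3.1 Maximum Likelihood Estimators

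Let $\mathcal S_b$ be the set of rounds whose rewards are released before epoch $b$. The algorithm attaches to every round $s$ an interval $J_s$ and weights $h_s,\hat v_s$. With $\Psi$ an antiderivative of $g$, define
$$\hat\theta_b\in\arg\min\Big\{\sum_{s\in\mathcal S_b}h_s\big(\Psi(X_s^\top\theta)-Y_sX_s^\top\theta\big):\ \|\theta\|\le S,\ X_s^\top\theta\in J_s\ \text{for all } s\in\mathcal S_b\Big\}.\tag{1}$$
If this convex program is infeasible, set $\hat\theta_b=0$. Let $H_b=\lambda I+\sum_{s\in\mathcal S_b}\hat v_sX_sX_s^\top$. For $\xi\in\mathbb R^d$, put $I_0(\xi)=\mathcal J$ and
$$I_b(\xi)=I_{b-1}(\xi)\cap\big[\xi^\top\hat\theta_b-\beta\|\xi\|_{H_b^{-1}},\ \xi^\top\hat\theta_b+\beta\|\xi\|_{H_b^{-1}}\big].\tag{2}$$
If the intersection is empty, keep $I_{b-1}(\xi)$. The *width* of $\xi$ is $w_b(\xi)=\|\xi\|_{Q_b}$, where $Q_b=\beta^2H_b^{-1}$.

For a context $x$, let
$$\ell_b(x)=\max_a\min I_b(x_a),\qquad A_b(x)=\{a:\max I_b(x_a)\ge\ell_b(x)\}.$$
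The *active sets* $A_b(x)$ are nonempty and decrease with $b$.

### 3.2 Algorithm: DE-GLCB

Let $q=1-1/p$. For vectors $(y_a)_{a\in A}$ and a matrix $Q\succeq0$, define
$$\Phi(A,Q)=\max_\pi\Big(\operatorname{tr}\Big[\Big(\sum_{a\in A}\pi(a)\,Q^{1/2}y_ay_a^\top Q^{1/2}\Big)^{q}\Big]\Big)^{1/q},\tag{3}$$
where $\pi$ ranges over the distributions on $A$. The trace is concave in $\pi$. The objective is a matrix-mean design criterion of the type studied by Kiefer [14].

In the algorithm we take $y_a=x_a$. We also let $\mathcal C(x)$ be the support of a G-optimal design for $x$, with $|\mathcal C(x)|\le r^2$ (Fact 1 in Appendix B). All ties are broken by fixed measurable rules.

**Algorithm 1 (DE-GLCB).** At the start of epoch $b$, compute $\hat\theta_b$ and $H_b$. In each round $t$ of the epoch, with $x=x_t$:

1. **Measure uncertainty.** Let $U_b=\{a\in\mathcal C(x):\rho\,w_b(x_a)^2>1\}$ and $\Phi_b=\Phi(A_b(x),Q_b)$. Call epoch $b$ *narrow* for $x$ if $U_b=\emptyset$ and $\Phi_b\le1$. Otherwise call it *wide*.
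2. **Select action.** If $U_b\ne\emptyset$, let $\pi_b$ be uniform on $U_b$. Otherwise let $\pi_b$ attain the maximum that defines $\Phi_b$. Draw $a_t\sim\pi_b$.
3. **Record weights.** Set $J_t=I_b(X_t)$. In the wide case set $h_t=1/(1+|\mathcal J|)$ and $\hat v_t=\kappa_0$. In the narrow case set $h_t=1/3$ and $\hat v_t=\dot g(\ell_b(x))/23$.

Within an epoch, $\hat v_t$ is a fixed function $\hat v_b(x_t)$ of the context. It always lies in $[\kappa_0/23,\,1]$.

**Remark 2 (Comparison with earlier algorithms).** Concentrating on unresolved actions plays the role of the replay step in [19]. For $Q$-orthogonal vectors, (3) samples in proportion to a logarithmic power of the width, which is the softmax policy of Ruan, Yang and Zhou [17]. Weighting the design matrix by local slopes follows [8, 18].

### 3.3 Preliminary Analysis

The scheduler decides which widths shrink. Our first result shows that if the sampled actions become less uncertain on average, then the uncertainty of the whole active set contracts.

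**Proposition 1 (Contraction).** Suppose the vectors $y_a$ span a space of dimension at most $r$, and $p=2+\log r$. Then
$$\max_{a\in A}\|y_a\|_Q^2\le\Phi(A,Q)\le e\max_{a\in A}\|y_a\|_Q^2 .$$
Let $\pi$ attain (3), let $\emptyset\ne A'\subseteq A$, and let $0\preceq Q'\preceq Q$. Then $\Phi(A',Q')\le\Phi(A,Q)$ and
$$\Phi(A',Q')\le\Phi(A,Q)^{1-1/p}\big(e\,\mathbb E_{a\sim\pi}\|y_a\|_{Q'}^2\big)^{1/p}.\tag{4}$$

Epoch lengths grow more slowly than (4) contracts. This gives a deterministic inequality for each single context.

**Proposition 2 (Amortization).** Let $y_1,\dots,y_K$, $r$ and $p$ be as in Proposition 1. Fix matrices $Q_1\succeq\dots\succeq Q_B\succeq0$, nonempty sets $A_1\supseteq\dots\supseteq A_B$, a set $\mathcal C\subseteq[K]$ with $|\mathcal C|\le r^2$, and numbers $\rho,\nu\ge1$. With $w_b(a)=\|y_a\|_{Q_b}$, define $U_b$, $\Phi_b$, $\pi_b$ and the wide and narrow epochs as in Algorithm 1. Assume that $U_b=\emptyset$ implies $\max_aw_b(a)^2\le\nu$, and that $P\ge2p(2+\log\nu)$ is an integer.

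Fix $v\in[0,1]$ and put $e_b=\mathbb E_{\pi_b}\min\{1,\rho\,w_{b+1}^2\}$. For wide $b$ let $c_b=1$ and $e_b'=0$. For narrow $b$ let $c_b=v\sqrt{\Phi_b}+\Phi_b$ and $e_b'=\mathbb E_{\pi_b}w_{b+1}$. Then
$$\sum_{b\le B}u_bc_b\le C\Big(P+\sum_{b<B}u_b(e_b+ve_b')\Big).$$

The right side involves only the sampled actions, measured after their epoch ends. Since the scheduler shapes $Q_{b+1}$ after seeing the sample, we need an estimate that is uniform over matrices.

**Proposition 3 (Uniform width bound).** Let $\zeta,\zeta_1,\dots,\zeta_m$ be iid in $\mathbb R^d$. With probability at least $1-\delta$, for all $Q\succeq0$ and $k\in\{1,2\}$,
$$m\,\mathbb E\min\{1,\|\zeta\|_Q^k\}\le7\sum_{i\le m}\min\{1,\|\zeta_i\|_Q^k\}+C\big(d\log(3m)+\log(1/\delta)\big).$$

Its proof passes from half-spaces to ellipsoids by Gaussian rounding, a device used in robust mean estimation by Depersin and Lecué [7]. The last ingredient is a confidence bound of a standard kind.

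**Proposition 4 (Confidence).** With probability at least $1-2\delta$, $\|\hat\theta_b-\theta^*\|_{H_b}\le\beta$ for all $b\le B$.

The proofs are in Appendix C.

### 3.4 Regret Bounds

Let $N_b$ be the number of rewards from epoch $b$ that are unreleased when that epoch ends. Let $N=\sum_{b<B}N_b$.

**Theorem 1.** Under Assumptions 1–2, with probability at least $1-5\delta$, DE-GLCB satisfies
$$R_T\le C\Big(\sigma dL\sqrt{\bar vT}+\frac{\rho\,\sigma^2d^2L^2}{\kappa_0}+N\Big).$$
Moreover, $N\le8\Lambda(PG_T^*)$ on every run.

The choice $\rho=r$ gives $P=O(\log 2r)$ and the delay term in the abstract. The choice $\rho=1$ gives $P=O(\log^22r)$ and
$$R_T=\tilde O\big(\sigma d\sqrt{\bar vT}+\sigma^2d^2/\kappa_0+G_T^*\big).$$
In both cases the delay term is free of $\kappa$, $\sigma$ and $S$.

**Corollary 1 (Expected regret).** Take $\delta=1/T$. Then $\mathbb E R_T$ satisfies the bound of Theorem 1 with $N$ replaced by $\Lambda(P\bar\mu)$ in each of the following cases.

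1. $\mathbb P(D_t\ge k)\le\mathbb P(D\ge k)$ for all $t$ and all $k\ge M$, where $D\ge0$ has mean $\mu$. Here $\bar\mu=\mu+M$.
2. The delays have a common distribution with mean $\bar\mu$, and arbitrary dependence.
3. Each $D_t$ is drawn independently from a law determined by $(x_t,a_t)$. Here $\bar\mu=\mathbb E_\gamma\max_a\mathbb E[D\mid x,a]$.

Case 1 is the envelope condition of [4], without its independence and tail requirements. Case 2 contains the Markov and stationary models of [4].

### 3.5 Tighter Regret Bounds for Special Cases

For exogenous delays, take $\rho=1$ and add an epoch $0$. In it, draw $a_t$ from the G-optimal design for $x_t$, set $J_t=\mathcal J$, and use the wide weights. End epoch $0$ as soon as at least
$$\tau=\big\lceil P^2r\sigma^2dL\,(d/\kappa_0+S^2)\big\rceil$$
rewards have been released.

**Proposition 5.** Under Assumption 1 and exogenous delays, with probability at least $1-6\delta$, this variant satisfies
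$$R_T\le C\Big(\sigma dL\sqrt{\bar vT}+\frac{\sigma^2d^2L^2}{\kappa_0}+\tau+G_T^*\Big).$$
If the delays are also independent and satisfy case 1 of Corollary 1, then $G_T^*\le2(\mu+M)+L$ with probability at least $1-\delta$.

Under the delay assumption of Theorem 1 in [4], delay therefore costs $O(\mu+M)$. A constant delay $\mu\le T$ forces $\mu$ decisions without feedback, so a term of order $\mu$ is unavoidable.

## 4 Delayed Elimination with Few Actions

When $\log K$ is small, a factor $\sqrt d$ can be saved by using each reward only once. In this section we reset the parameters to
$$L=\log\frac{3SKdT}{\delta},\quad\beta=12\sigma\sqrt L,\quad\lambda=S^{-2},\quad\rho=1,\quad p=2+\log K,\quad P=\lceil4p\rceil .$$

**Algorithm 2.** Run Algorithm 1 with three changes.

1. **Data.** Start with $\mathcal S_b$ equal to the set of rounds released during epoch $b-1$, and $\mathcal S_1=\emptyset$. Let $V=\lambda I+\kappa\sum_{s\in\mathcal S_b}X_sX_s^\top$. While some $s\in\mathcal S_b$ has $\|X_s\|_{V^{-1}}^2>1/(4\beta^2d)$, delete it and update $V$.
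2. **Estimator.** Let $\hat\theta_b$ be the unique solution of $\sum_{s\in\mathcal S_b}(Y_s-g(X_s^\top\theta))X_s=\lambda\theta$. Define $H_b$, $I_b$ and $A_b$ as before.
3. **Design.** Use $w_b(\xi)=\min_{j\le b}\beta\|\xi\|_{H_j^{-1}}$ and $\mathcal C(x)=[K]$. In (3), let the $y_a$ be the standard basis of $\mathbb R^K$ and let $Q_b=\operatorname{diag}(w_b(x_a)^2)$. The maximizer is then proportional to $w_b(x_a)^{2p-2}$ on $A_b(x)$, and is arbitrary if these widths all vanish.

**Theorem 2.** Under Assumptions 1–2, with probability at least $1-5\delta$, Algorithm 2 satisfies
$$R_T\le C\Big(\sigma L\sqrt{\bar v\,dT\log K}+\frac{\sigma^2d^2L^4}{\kappa_0}+\Lambda(G_T^*\log K)\Big).$$

The proof uses a fixed-design confidence bound in the style of Jun et al. [12], which we derive in Appendix C. The deletion step resembles the core selection in [17].

## 5 A Matching Lower Bound

**Theorem 3.** Let $g$ be the identity or the logistic function. Suppose that $r=\min\{K,d\}\ge2$, $d\ge(\log_2T)^2$ and $28\log_2r\le G\le T/\log_2r$. For every algorithm there is an instance satisfying Assumptions 1–2, with $\sigma=1$ and $S=\sqrt{\log_2T}$, such that $G_T^*\le G$ on every run and
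$$\mathbb E R_T\ge c\,\Lambda(G\log_2r).$$

This matches the delay term of Theorem 1 with $\rho=r$. For example, take the identity link and suppose in addition that $d\le T^{1/10}$ and $G\ge T^{2/3}$. The delay term then dominates, so the minimax regret is $\Theta(\Lambda(G\log r))$ with universal constants.

At $G=T^{2/3}$ and $K=d=T^{1/10}$ this is of order $G\log^2T$. A fixed action set admits $O(G\log T)$ in the same regime [19]. Random contexts therefore make delay strictly more costly.

## 6 Conclusion

With iid contexts, delays that depend on contexts and actions have an additive cost, which we determined up to a universal constant. It exceeds the cost of exogenous delays by two logarithms. One comes from searching among the actions, and the other from contexts that occur at different frequencies. Our lower bound uses $d\ge(\log_2T)^2$ and $S=\sqrt{\log_2T}$. The exact logarithmic factors for smaller $d$ or $S$ remain open.

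## Appendix A. Table of Parameters

| Notation | Meaning |
|---|---|
| $K,\ d,\ r$ | number of actions, dimension, and their minimum |
| $S,\ \sigma$ | norm bound and noise scale |
| $\kappa,\ \kappa_0$ | least slope, and $\kappa$ divided by one plus the length of $\mathcal J$ |
| $\bar v$ | mean slope at the optimal action |
| $G_T^*$ | largest number of outstanding rewards |
| $N$ | number of rewards that miss the end of their epoch |
| $P$ | number of epochs over which $u_b$ grows by a factor $e$ |
| $\rho$ | tuning parameter for the set $U_b$ |

## Appendix B. Auxiliary Results

**Fact 1 (Kiefer–Wolfowitz; [16, Theorem 21.1]).** Suppose $x_1,\dots,x_K$ span a space of dimension at most $r$. There is a distribution $\pi^G$, supported on at most $r(r+1)/2$ of them, with $x_ax_a^\top\preceq r\sum_j\pi^G(j)x_jx_j^\top$ for every $a$.

**Fact 2 (Araki–Lieb–Thirring [2]).** For $E,F\succeq0$ and $s\ge1$, $\operatorname{tr}[(E^{1/2}FE^{1/2})^s]\le\operatorname{tr}(E^sF^s)$.

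**Fact 3 (Relative VC bound; [5, Theorem 5.1]).** Let $\mathbb P_m$ be the empirical law of $m$ iid points from a law $\mathbb P$ on $\mathbb R^d$. Let $\Gamma=(d+1)\log(2m+1)+\log(4/\delta)$. With probability at least $1-\delta$, every half-space $F$ satisfies $\mathbb P(F)-\mathbb P_m(F)\le2\sqrt{\mathbb P(F)\Gamma/m}$. Consequently $m\mathbb P(F)\le2m\mathbb P_m(F)+4\Gamma$.

**Fact 4.** If $Z_1,\dots,Z_T\in[0,1]$ are adapted, then with probability at least $1-\delta$,
$$\sum_tZ_t\le2\sum_t\mathbb E[Z_t\mid\text{past}]+\log(1/\delta).$$
This follows from $e^z\le1+2z$ on $[0,1]$ and Markov's inequality.

## Appendix C. Missing Proofs

### Proof of Proposition 1

Point masses give the lower bound on $\Phi$. A matrix $\Sigma\succeq0$ of rank at most $r$ satisfies $(\operatorname{tr}\Sigma^q)^{1/q}\le r^{1/(p-1)}\operatorname{tr}\Sigma$. Since $r^{1/(p-1)}\le e$, the upper bound follows.

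Put $z_a=Q^{1/2}y_a$ and work on the span of $(z_a)_{a\in A}$. If this span is $\{0\}$, all quantities vanish. Because $Q'\preceq Q$, there is an operator $0\preceq E\preceq I$ on the span with $z_a^\top Ez_j=y_a^\top Q'y_j$ for $a,j\in A$.

Let $\pi'$ attain $\Phi(A',Q')$, and set $\Sigma=\sum_a\pi(a)z_az_a^\top$ and $\Sigma'=\sum_a\pi'(a)z_az_a^\top$. Comparing Gram matrices shows that
$$\Phi(A',Q')=\|E^{1/2}\Sigma'^{1/2}\|_{2q}^2,$$
where $\|\cdot\|_s$ is the Schatten norm. As $E\preceq I$, this is at most $\|\Sigma'^{1/2}\|_{2q}^2\le\Phi(A,Q)$.

The matrix $\Sigma$ is invertible on the span. Otherwise, move mass $\varepsilon$ to some $z_a$ outside its range. This creates a new eigenvalue of order $\varepsilon$, while each old eigenvalue keeps at least a fraction $1-\varepsilon$ of its value. The gain of order $\varepsilon^q$ exceeds the loss $O(\varepsilon)$, contradicting optimality.

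First-order optimality now gives $z_a^\top\Sigma^{-1/p}z_a\le\operatorname{tr}\Sigma^q$ for all $a\in A$. Averaging over $\pi'$,
$$\|\Sigma^{-1/(2p)}\Sigma'^{1/2}\|_2^2\le\Phi(A,Q)^q .$$
Since $\frac1{2q}=\frac1{2(p-1)}+\frac12$, Hölder's inequality for Schatten norms yields
$$\Phi(A',Q')\le\Phi(A,Q)^q\Big(\operatorname{tr}\big[(E^{1/2}\Sigma^{1/p}E^{1/2})^{p-1}\big]\Big)^{1/(p-1)}.$$
By Fact 2 and $E^{p-1}\preceq E$, the trace is at most $\operatorname{tr}(E\Sigma^q)$. The scalar Hölder inequality in an eigenbasis of $\Sigma$ gives
$$\operatorname{tr}(E\Sigma^q)\le(\operatorname{tr}E)^{1/p}(\operatorname{tr}E\Sigma)^q\le r^{1/p}(\operatorname{tr}E\Sigma)^q .$$
Raised to the power $1/(p-1)$, this is at most $(e\operatorname{tr}E\Sigma)^{1/p}$. Finally, $\operatorname{tr}E\Sigma=\mathbb E_\pi\|y_a\|_{Q'}^2$. ∎

### Proof of Proposition 2

Both $U_b$ and $\Phi_b$ decrease with $b$. Hence the wide epochs are $1,\dots,n$ for some $0\le n\le B$.

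**Wide epochs.** Call $b<B$ *cheap* if $e_b\le e^{-2}$. If $b$ is cheap and $U_b\ne\emptyset$, then $|U_{b+1}|/|U_b|=\pi_b(U_{b+1})\le e^{-2}$. Since $|U_1|\le r^2$, there are at most $1+\log r$ such epochs.

Suppose instead that $b$ is cheap and wide with $U_b=\emptyset$. Then $1<\Phi_b\le e\nu$. On $A_b$ we have $w_{b+1}^2\le\Phi_b$, and hence $w_{b+1}^2\le\Phi_b\min\{1,w_{b+1}^2\}$. So (4) gives $\Phi_{b+1}\le e^{-1/p}\Phi_b$. There are at most $1+p(1+\log\nu)$ such epochs.

In total, at most $p(2+\log\nu)\le P/2$ wide epochs are cheap. If $n\le P$, then $u_{n+1}\le e$. If $n>P$, at least $P/2$ of the epochs $n-P,\dots,n-1$ are not cheap, and each of them has $u_b\ge e^{-2}u_{n+1}$. In both cases,
$$\sum_{b\le n}u_b\le Pu_{n+1}\le eP+2e^4\sum_{b<B}u_be_b.\tag{5}$$

**Narrow epochs.** Let $n<b<B$ and $\omega_b=\sqrt{\Phi_b}$. On $A_b$ we have $w_{b+1}\le\omega_b\le1$, so $\mathbb E_{\pi_b}w_{b+1}^2\le\min\{e_b,\ \omega_be_b'\}$. By (4) and the weighted AM–GM inequality,
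$$\omega_{b+1}^2\le\Big(1-\frac1p\Big)\omega_b^2+\frac ep\,e_b,\qquad \omega_{b+1}\le\Big(1-\frac1{2p}\Big)\omega_b+\frac e{2p}\,e_b'.$$
Therefore $c_{b+1}\le(1-\frac1{2p})c_b+\frac ep(e_b+ve_b')$.

Since $P\ge4p$, we have $e^{1/P}(1-\frac1{2p})\le e^{-1/(4p)}\le1-\frac1{5p}$. Multiply the recursion by $u_{b+1}$, sum over $b$, and use $c_{n+1}\le2$. This gives
$$\sum_{n<b\le B}u_bc_b\le10p\,u_{n+1}+10e\sum_{b<B}u_b(e_b+ve_b').$$
Together with (5), this proves the claim. ∎

### Proof of Proposition 3

Work on the event of Fact 3. Apply that fact to the half-spaces $\{\zeta:\zeta^\top z>y\}$ and integrate against $ky^{k-1}dy$ on $(0,1)$. With $f_z(\zeta)=\min\{1,(\zeta^\top z)_+^k\}$, we obtain
$$m\,\mathbb Ef_z(\zeta)\le2\sum_if_z(\zeta_i)+4\Gamma\qquad\text{for all }z\in\mathbb R^d .$$
Now average over $z\sim\mathcal N(0,Q)$. A standard normal $Z$ has $\mathbb P(Z>1)>1/7$ and $\mathbb EZ_+^k\le1/2$. Hence
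$$\tfrac17\min\{1,\|\zeta\|_Q^k\}\le\mathbb E_zf_z(\zeta)\le\tfrac12\min\{1,\|\zeta\|_Q^k\},$$
and the claim follows. ∎

### Two observations

**Deferred rewards.** The scheduler never reads a reward, and the learner reads rewards only at the start of an epoch. We may therefore draw each $Y_s$ at the start of the first epoch after its release, in order of time stamps. This does not change the law of the process. We write $\dot g_s=\dot g(X_s^\top\theta^*)$.

**Coverage.** Call a context $x$ *covered at $b$* if $|x_a^\top(\hat\theta_j-\theta^*)|\le\beta\|x_a\|_{H_j^{-1}}$ for all $a$ and all $j\le b$. In that case $I_b(x_a)$ contains $x_a^\top\theta^*$ and has length at most $2w_b(x_a)$. The optimal action is then active.

If epoch $b$ is also narrow for $x$, every active interval contains $\ell_b(x)$ and has length at most $2\sqrt{\Phi_b}\le2$. On these intervals, $\dot g$ is within a factor $e^2$ of $\dot g(\ell_b(x))$. Since $3e^2<23$, every round with a covered context satisfies
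$$h_t(1+|J_t|)\le1,\qquad \hat v_t\le h_t\min_{J_t}\dot g,\qquad \hat v_t\le v(x_t).\tag{6}$$
In the wide case, (6) follows from $J_t\subseteq\mathcal J$.

For a covered context in a narrow epoch, we also have $v(x)\le170\,\hat v_b(x)$. Each active $x_a^\top\theta^*$ is within $4\sqrt{\Phi_b}$ of the largest one, and $\dot g$ is 1-Lipschitz. So for every active $a$,
$$\max_jg(x_j^\top\theta^*)-g(x_a^\top\theta^*)\le4v(x)\sqrt{\Phi_b}+8\Phi_b.\tag{7}$$

### Proof of Proposition 4

Let $f_s(\theta)$ be $h_sX_s^\top(\theta-\theta^*)$ clipped to $[-1,1]$. It is 1-Lipschitz in $\theta$ and is determined before $Y_s$ is drawn. For fixed $\theta$ and $\eta=1/(2\sigma^2)$, the process
$$\exp\sum_s\big(\eta\epsilon_sf_s(\theta)-\eta^2\sigma^2\dot g_sf_s(\theta)^2\big)$$
is a supermartingale in the order in which rewards are drawn.

Apply Ville's inequality at each point of a $(\delta/T)$-net of the ball of radius $S$. The net has at most $e^{dL}$ points. Assumption 1 gives $\mathbb E\epsilon_s^2\le2\sigma^2$, so $\sum_s|\epsilon_s|\le2\sigma T/\delta$ with probability at least $1-\delta$. Moving off the net then costs at most $2\sigma+1$. Thus, with probability at least $1-2\delta$, for all $b$ and all $\|\theta\|\le S$,
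$$\sum_{s\in\mathcal S_b}\epsilon_sf_s(\theta)\le\frac12\sum_{s\in\mathcal S_b}\dot g_sf_s(\theta)^2+7\sigma^2dL.\tag{8}$$

On this event we use induction on $b$. Suppose the claim holds for all earlier epochs. Then every round in $\mathcal S_b$ was covered, so it satisfies (6), and $\theta^*$ is feasible in (1).

Let $\Delta_s=X_s^\top(\hat\theta_b-\theta^*)$ and $\alpha_s=\int_0^1\dot g(X_s^\top\theta^*+y\Delta_s)\,dy$. We have $|\Delta_s|\le|J_s|$. The Lipschitz property of $\log\dot g$ gives
$$\alpha_s\ge\dot g_s\int_0^1e^{-y|\Delta_s|}dy\ge\frac{\dot g_s}{1+|\Delta_s|}.$$
By (6), it follows that $f_s(\hat\theta_b)=h_s\Delta_s$, that $h_s\dot g_s\le\alpha_s$, and that $\hat v_s\le h_s\alpha_s$. First-order optimality in (1), followed by (8), gives
$$\sum_sh_s\alpha_s\Delta_s^2\le\sum_sh_s\epsilon_s\Delta_s\le\frac12\sum_sh_s\alpha_s\Delta_s^2+7\sigma^2dL .$$
Hence $\|\hat\theta_b-\theta^*\|_{H_b}^2\le14\sigma^2dL+4\lambda S^2\le\beta^2$. ∎

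### Proof of Theorem 1

**Step 1: from regret to sampled widths.** Given the history at the start of epoch $b$, the pairs $(x_t,a_t)$ in that epoch are iid. Let $\bar r_b$ be their mean regret. By Fact 4, with probability at least $1-2\delta$,
$$R_T\le2\sum_{b\le B}m_b\bar r_b+L,\qquad\sum_{t\le T}v(x_t)\le2\bar vT+L.\tag{9}$$

On the event of Proposition 4, every context is covered at every epoch. Fix the run and a context $x$. By Fact 1, $U_b=\emptyset$ implies $\max_aw_b(x_a)^2\le r/\rho$. So Proposition 2 applies with $\nu=r/\rho$ and $v=v(x)$. By (7), the regret at $x$ in epoch $b$ is at most $8c_b$.

Integrate over $x\sim\gamma$. We use $u_b\le m_b\le2u_b$, and $v(x)\le170\,\hat v_b(x)$ in narrow epochs. The result is
$$\sum_{b\le B}m_b\bar r_b\le C\Big(P+\sum_{b<B}m_bW_b\Big),$$
where
$$W_b=\mathbb E_{x\sim\gamma,\,a\sim\pi_b}\Big[\min\{1,\hat v_b(x)w_{b+1}(x_a)\}+\min\{1,\rho\,w_{b+1}(x_a)^2\}\Big].$$

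**Step 2: from the population to the sample.** In each epoch $b<B$, apply Proposition 3 conditionally on the past, at level $\delta/(2T)$. Apply it once to the vectors $\hat v_tX_t$ with $k=1$, and once to the vectors $X_t$ with $k=2$. The total failure probability is at most $\delta$.

The bound is uniform in $Q$, so we may substitute the random matrices $\beta^2H_{b+1}^{-1}$ and $\rho\beta^2H_{b+1}^{-1}$. Let $\mathcal T_b$ be the set of rounds of epoch $b$ that belong to $\mathcal S_{b+1}$. Bounding the terms of all other rounds by 1 gives
$$m_bW_b\le7\sum_{s\in\mathcal T_b}\Big(\beta\hat v_s\|X_s\|_{H_{b+1}^{-1}}+\rho\beta^2\|X_s\|_{H_{b+1}^{-1}}^2\Big)+14(m_b-|\mathcal T_b|)+CdL.\tag{10}$$

**Step 3: summation.** Put $\Xi=\sum_{b<B}\sum_{s\in\mathcal T_b}\hat v_s\|X_s\|^2_{H_{b+1}^{-1}}$. Use Cauchy–Schwarz, the bounds $\kappa_0/23\le\hat v_s\le v(x_s)$, and (9). This gives
$$R_T\le C\Big(\beta\sqrt{(\bar vT+L)\,\Xi}+\frac{\rho\beta^2\Xi}{\kappa_0}+PdL^2+\sum_{b<B}(m_b-|\mathcal T_b|)\Big).\tag{11}$$
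For Algorithm 1 the last sum equals $N$. Moreover,
$$\Xi\le\sum_{b<B}\operatorname{tr}\big(H_{b+1}^{-1}(H_{b+1}-H_b)\big)\le\log\frac{\det H_B}{\det H_1}\le d\log(1+TS^2)\le2dL .$$
Since $P\le Cd$, the regret bound follows. The total failure probability is at most $5\delta$.

**Step 4: the delay term.** A round $t$ in epoch $b$ satisfies $t\le\sum_{j\le b}m_j\le4Pm_b$. So for every $G>0$,
$$\sum_{b<B}\min\{m_b,G\}\le\sum_{t\le T}\min\Big\{1,\frac{4PG}t\Big\}\le\sum_{t\le T}\frac{8PG}{4PG+t}\le2\Lambda(4PG)\le8\Lambda(PG).\tag{12}$$
It remains to note that $N_b\le\min\{m_b,G_T^*\}$ for $b<B$. ∎

### Proof of Corollary 1

The failure event contributes at most 5, because $R_T\le T$. If $t$ is the first round of epoch $b+1$, then $\mathbb EN_b=\sum_{k=1}^{m_b}\mathbb P(D_{t-k}\ge k)$. This is at most $\bar\mu$ in cases 1 and 2.

In case 3, condition on the start of the epoch. Its delays then have a common law with mean at most $\bar\mu$, and the same bound follows. So $\mathbb EN_b\le\min\{m_b,\bar\mu\}$ in all three cases, and (12) applies. ∎

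### Proof of Proposition 5

Condition on the delays. The epoch boundaries and the sets $\mathcal S_b$ and $\mathcal T_b$ become deterministic. Epoch 0 lasts at most $\tau+G_T^*$ rounds, and we may assume that it ends before round $T$. Its rounds satisfy (6), so Proposition 4 is unchanged.

The features indexed by $\mathcal S_1$ form an iid sample of size at least $\tau$. They satisfy $\sum_{s\in\mathcal S_1}w_1(X_s)^2\le\beta^2d/\kappa_0$. Also $w_1\le\beta/\sqrt\lambda=5S$ on the unit ball. Apply Proposition 3 with $k=2$ and $Q=Q_1/(25S^2)$, and then Fact 1. With probability at least $1-\delta$,
$$\mathbb E_\gamma\max_aw_1(x_a)^2\le\frac{Cr}{\tau}\Big(\frac{\beta^2d}{\kappa_0}+S^2dL\Big)\le\frac C{P^2}.$$
Widths decrease with $b$, so $W_b\le C/P$ for all $b\ge1$. The epochs with $m_b<2G_T^*$ have total length at most $8PG_T^*$. They therefore contribute at most $CG_T^*$ to $\sum_bm_bW_b$.

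In every other epoch, $|\mathcal T_b|\ge m_b/2$, and the rounds in $\mathcal T_b$ are conditionally iid. Apply Proposition 3 to these rounds alone. This gives (10) with doubled constants and without the term $m_b-|\mathcal T_b|$. Step 3 then gives the regret bound.

For the last claim, $G_t$ is a sum of independent indicators with mean at most $\mu+M$. Apply Fact 4 at level $\delta/T$ and take a union bound over $t$. ∎

### Proof of Theorem 2

**Step 1: a fixed direction.** Condition on everything that precedes the drawing of the rewards in $\mathcal S_b$. Then $\mathcal S_b$ and its features are fixed, and its noise variables are independent. Let
$$H=H_b^*=\lambda I+\sum_{s\in\mathcal S_b}\dot g_sX_sX_s^\top .$$
Since $H\succeq V$, the deletion step ensures $\|X_s\|_{H^{-1}}\le1/(2\beta\sqrt d)$ for $s\in\mathcal S_b$. We claim that for every fixed $\xi$,
$$\mathbb P\big(|\xi^\top(\hat\theta_b-\theta^*)|>\beta\|\xi\|_{H^{-1}}\big)\le\frac{\delta}{KT^2}.\tag{13}$$

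Put $\zeta=\sum_s\epsilon_sX_s-\lambda\theta^*$. For $\|z\|_{H^{-1}}=1$, the coefficients $k_s=z^\top H^{-1}X_s$ satisfy $\sum_s\dot g_sk_s^2\le1$ and $|k_s|\le1/(2\beta)$. A Chernoff bound with parameter $2\sqrt L/\sigma$ gives $|\sum_sk_s\epsilon_s|\le4\sigma\sqrt L$, except with probability $2e^{-4L}$. Also $|\lambda z^\top H^{-1}\theta^*|\le1$. By homogeneity, for any fixed $z$ and with the same failure probability,
$$|z^\top H^{-1}\zeta|\le\tfrac\beta2\|z\|_{H^{-1}}.$$
Require this for $z=\xi$, for each $z=X_s$, and for the $d$ columns of $H^{1/2}$. The total failure probability is at most $2(T+d+1)e^{-4L}\le\delta/(KT^2)$. The columns give $\|\zeta\|_{H^{-1}}\le\beta\sqrt d/2$.

For $\Delta\in\mathbb R^d$, write $\Delta_s=X_s^\top\Delta$ and
$$\chi_s=g(X_s^\top\theta^*+\Delta_s)-g(X_s^\top\theta^*)-\dot g_s\Delta_s .$$
Then $|\chi_s|\le\dot g_s\Delta_s^2$ whenever $|\Delta_s|\le1$. The vector $\hat\theta_b-\theta^*$ is the unique fixed point of $F(\Delta)=H^{-1}(\zeta-\sum_s\chi_sX_s)$. Consider the compact convex set
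$$\mathcal K=\Big\{\Delta:\ \|\Delta\|_H\le\beta\sqrt d,\ \ \max_s|\Delta_s|\le\frac1{2\sqrt d}\Big\}.$$
For $\Delta\in\mathcal K$,
$$\Big\|\sum_s\chi_sX_s\Big\|_{H^{-1}}\le\Big(\sum_s\frac{\chi_s^2}{\dot g_s}\Big)^{1/2}\le\max_s|\Delta_s|\cdot\|\Delta\|_H\le\frac\beta2 .$$
Hence $\|F(\Delta)\|_H\le\beta\sqrt d$, and $|z^\top F(\Delta)|\le\beta\|z\|_{H^{-1}}$ for $z=\xi$ and for each $z=X_s$. So $F$ maps $\mathcal K$ into itself. Brouwer's theorem places the fixed point in $\mathcal K$, and (13) follows.

**Step 2: coverage.** Let $\mathcal B_b$ be the set of contexts with $|x_a^\top(\hat\theta_b-\theta^*)|>\beta\|x_a\|_{(H_b^*)^{-1}}$ for some $a$. By (13), $\mathbb E\gamma(\mathcal B_b)\le\delta/T^2$. A context arriving in epoch $b$ is independent of $\mathcal B_1,\dots,\mathcal B_b$. So with probability at least $1-2\delta$, both of the following hold:

- $\gamma(\bigcup_b\mathcal B_b)\le1/T$;
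- for every $b$, no context of epoch $b$ lies in $\bigcup_{j\le b}\mathcal B_j$.

On this event $H_b\preceq H_b^*$ for all $b$. Indeed, if this holds before epoch $b$, then all earlier rounds were covered, and (6) gives $\hat v_s\le\dot g_s$ for each of them.

Thus every realized context is covered when it arrives. Every context outside $\bigcup_b\mathcal B_b$ is covered at all epochs. The remaining contexts add at most $C$ to $\sum_bm_b\bar r_b$, because $\sum_{b\le B}m_b\le CT$.

**Step 3: regret.** Proposition 2 applies with $K$ in place of $r$ and with $\nu=1$. Since $w_{b+1}(\xi)\le\beta\|\xi\|_{H_{b+1}^{-1}}$, the derivation of (11) is unchanged. Now $\Xi\le dB\le CdPL$.

Each deletion multiplies $\det V$ by $1-\kappa\|X_s\|_{V^{-1}}^2\le e^{-\kappa/(4\beta^2d)}$, and $\log\det V$ can fall by at most $2dL$. Hence
$$m_b-|\mathcal T_b|\le N_b+8\beta^2d^2L/\kappa .$$
Substitute these bounds into (11), and use (12) and $P\le C\log K\le CL$. ∎

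### Proof of Theorem 3

**Parameters.** If $K=2$, let $k=2$ and $J=1$. Otherwise let $k=2^{J+1}-1$ be the largest number of this form that does not exceed $\min\{K,\sqrt d\}$. In both cases $J\ge1$ and $J\le\log_2r\le6J$. Set
$$s=\Big\lfloor\frac G{28J}\Big\rfloor\ge1,\qquad n=\frac{sJ(J+1)}2,\qquad m=\Big\lfloor\log_2\frac Tn\Big\rfloor .$$
Then $GJ/112\le n\le sJ^2\le GJ/28\le T/28$, and $km\le d$.

**Instance.** Choose orthonormal vectors $e_{i,a}$ for $i\in[m]$ and $a\in[k]$. A context has type $i\in[m]$ with probability $2^{-i}$. Its features are then $x_a=e_{i,a}$ for $a\le k$ and $x_a=0$ for $a>k$. With the remaining probability, all features are zero.

Draw $a_1^*,\dots,a_m^*$ independently and uniformly from $[k]$, and let $\theta^*=\sum_ie_{i,a_i^*}$. Rewards are Bernoulli, so Assumption 1 holds with the stated constants. In a round of type $i$, every action other than $a_i^*$ has regret $g(1)-g(0)>1/5$.

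**Scheduler.** For each type $i$ the scheduler runs a game with $J$ stages. Stage $j$ lasts for $js$ appearances of the type. The scheduler keeps a set of *candidates* that contains $a_i^*$ and is initially $[k]$. It holds the rewards of candidates and releases all other rewards.

After a stage $j<J$, it ranks the candidates by decreasing number of held rewards, breaking ties by index. If $a_i^*$ is ranked first, the game closes. Otherwise the scheduler drops the first candidate and splits the rest into even and odd ranks. It keeps the half that contains $a_i^*$. Each half carries at most half of the held rewards, and every stage has at least two candidates.

Let $y_i(t)$ be the number of appearances of type $i$ through round $t$. The game also closes at the end of round $t$ if
$$y_i(t)=n,\qquad\text{or}\quad y_i(t)>4\cdot2^{-i}t,\qquad\text{or}\quad t\ge2^in .$$
Once a game closes, all past and future rewards of its type are released without further delay.

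**Backlog.** Consider an open game whose latest appearance is the $y$-th and lies in stage $j$. It holds at most $y$ rewards, and also at most $\sum_{l\le j}ls\,2^{l-j}\le2js$ rewards. If $j=1$, then $y\le s$. If $j\ge2$, then $y\ge sj^2/4$. In both cases the game holds at most $4\sqrt{sy}$ rewards. By the closing rules, on every run,
$$G_{t+1}\le\sum_{i:\,2^{-i}t<n}8\sqrt{s\,2^{-i}t}\le\frac{8\sqrt{sn}}{1-2^{-1/2}}\le28sJ\le G .$$

**Regret.** Call type $i$ *regular* if $y_i(2^in)\ge n$ and $y_i(t)\le4\cdot2^{-i}t$ for all $t\le T$. The first condition has probability at least $1/2$, because an integer mean of a binomial law is also its median [13]. The second fails with probability at most $1/4$, by the maximal inequality for the reverse martingale $y_i(t)/t$. So each type is regular with probability at least $1/4$.

Fix a sequence of types in which type $i$ is regular. Also fix the learner's random seed, the uniform variables that generate the rewards, and the $a_l^*$ for $l\ne i$. While game $i$ is open, the history is the same for every value of $a_i^*$ in the current candidate set. Hence $a_i^*$ is conditionally uniform on that set.

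The ranking therefore closes the game with total probability at most $\sum_{l\ge3}(2^l-1)^{-1}<1/2$. At each of the first $n$ appearances of type $i$, the game is open with probability at least $1/2$. Given that it is open, the learner misses $a_i^*$ with probability at least $1/2$. Summing over the types,
$$\mathbb ER_T\ge m\cdot\frac14\cdot n\cdot\frac14\cdot\frac15=\frac{mn}{80}.$$
Finally, $n\ge G\log_2r/672$ and
$$m\ge\log_2\frac{14T}{G\log_2r}\ge\log\Big(1+\frac T{G\log_2r}\Big).$$
The claimed bound thus holds on average over $\theta^*$, and hence for some $\theta^*$. ∎
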